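\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bft}{\boldsymbol{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\blr}{\texttt{BLUR}}

\title{The Limits of Gradient Weighting for\\ Hierarchical Optimization and Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical formulations of unlearning rank several losses and minimize each one over the solutions of those ranked above it. They are commonly solved by stepping along a weighted combination of the current gradients, with weights that adapt during training. We determine how fast any such method can be. For every fixed number $k$ of levels and every horizon $T$, we construct a smooth convex hierarchy, with conditioning independent of $T$ and dimension polynomial in $T$, on which \emph{every} sequence of real weights leaves an error of at least $\exp(-O(T^{1/k}\log T))$. The weights may be negative, unbounded, and chosen with full knowledge of the losses. Momentum and coordinatewise preconditioning are not covered. On the whole class of hierarchies that we consider, a preset schedule attains error $\exp(-\Omega(T^{1/k}))$. The complexity of gradient weighting is therefore $\log^{k-o(1)}(1/\epsilon)$, and adapting the weights cannot improve the exponent. In contrast, storing $k-1$ multiplier vectors reduces the complexity to $O(\log(1/\epsilon))$. We also show, on a two-level least-squares problem, that the gap becomes exponential if the forget loss must decay geometrically along all iterates.
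\end{abstract}

\section{Introduction}
Unlearning asks a trained model to lose some of its knowledge and keep the rest. Reisizadeh et al.~\cite{blur} argue that these goals should be ranked: the retain loss is to be minimized only among the minimizers of the forget loss. Their algorithm, \blr, enforces the ranking by recomputing the weight of the forget gradient at every step. The same reasoning leads to longer rankings. For instance, one may forget first, then preserve utility, and finally stay as close as possible to the pre-trained model.

\subsection{Challenges}
\noindent{\bf How Much Can Dynamic Weights Achieve?} A central motivation in~\cite{blur} is that a static weight cannot express a priority. Many rules for adapting weights have been proposed~\cite{ngdiff,agem,mgda,gong,pcgrad}, and each is analyzed separately. Such analyses do not say whether a better rule remains to be found. A bound for all rules must allow weights of either sign and any size, since the weight used by \blr\ already has both features.

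\medskip
\noindent{\bf What Does a Level of Priority Cost?} At a hierarchical solution, the gradients of the less important losses generally do not vanish. A step on one of them disturbs the more important levels, which then need repair. With several levels, each repair causes further disturbances. The question is whether these costs must multiply, or whether well-chosen weights can make the disturbances cancel.

\subsection{Our contributions}
We study hierarchies of $k$ smooth convex losses with affine solution sets, in which each loss is strongly convex in the directions that it decides (Assumption~\ref{asm}). Gradients are exact and $k$ is fixed. A \emph{weighting method} moves along a linear combination of the current gradients, without momentum or coordinatewise preconditioning.

\medskip
\noindent{\bf (1).} We prove that weighting methods need $\Omega\big((\log\frac1\epsilon/\log\log\frac1\epsilon)^k\big)$ steps in the worst case, when the dimension is unrestricted (Theorem~\ref{thm:lower}). For each horizon, one instance defeats all weight sequences at once. The bound thus applies to adaptive, randomized and learned rules alike. This is our main result.

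\medskip
\noindent{\bf (2).} We show that the exponent $k$ is attained by a preset schedule, and that $k-1$ stored multipliers give linear convergence (Theorem~\ref{thm:upper}). Both methods are recursive forms of known ideas. They show that, in the worst case, a better choice of weights saves at most a power of $\log\log\frac1\epsilon$, while memory saves a factor $\log^{k-1-o(1)}\frac1\epsilon$.

\medskip
\noindent{\bf (3).} We give a bi-level least-squares problem on which any weights that keep the forget loss decaying geometrically need polynomially many steps in $1/\epsilon$ (Theorem~\ref{thm:priority}). The multiplier method keeps this decay and needs only $O(\log\frac1\epsilon)$ steps.

\subsection{Other Related Works}
\noindent\textbf{Gradient Weighting.} The direction of \blr\ is closely related to the dynamic barrier method of Gong et al.~\cite{gong}. Nonconvex complexity bounds for that method appear in~\cite{cao,cortild}, and a descent method for several prioritized objectives appears in~\cite{varam}. These works analyze particular rules. Experiments in~\cite{kurin,xin} question whether adaptive multi-task weights outperform tuned static ones.

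\medskip
\noindent\textbf{Nested Schedules and Lower Bounds.} The closest earlier work is that of Kelner et al.~\cite{bsls}. They minimize a sum of non-interacting functions of different scales by a nested schedule, and prove a lower bound that contains one logarithm for each gap between scales. Their oracle returns only the gradient of the fixed sum. As they observe, the costs of their components merely add once the components are accessible separately, so their bound does not address dynamic weights. In decentralized optimization, a two-level problem, Berahas et al.~\cite{near} obtain $O(\log^2\frac1\epsilon)$ rounds with a nested schedule. Sundararajan et al.~\cite{canon} show that linear time-invariant methods with a single state cannot solve that problem exactly. Our bound allows arbitrary variation in time and any number of levels. Viewing iterates as polynomials is classical~\cite{ny}.

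\medskip
\noindent\textbf{Multiplier Methods.} Our multiplier update is the correction used in NIDS~\cite{nids} and ProxSkip~\cite{proxskip}, with the averaging or proximal step replaced by a recursive call. A hierarchical augmented Lagrangian method is studied in~\cite{andrews}.

\section{Unlearning as a Multi-level Optimization Problem}
\subsection{Preliminaries}
Let $f_1,\dots,f_k:\R^d\to\R$ be losses in decreasing order of priority. A weighting method generates
\begin{align}\label{eq:update}
\bft(t+1)=\bft(t)-\sum_{j=1}^k w_j(t)\,\nabla f_j(\bft(t)),\qquad w(t)\in\R^k .
\end{align}
The learning rate is absorbed into $w(t)$, and we place no restriction on how $w(t)$ is chosen. With forget loss $f=f_1$ and retain loss $r=f_2$, \blr\ is the choice
\[
w_1=\eta\Big(\gamma-\frac{\langle\nabla f,\nabla r\rangle}{\|\nabla f\|^2}\Big),\qquad w_2=\eta .
\]
Weighted sums with any schedule, alternating updates, and the rules in~\cite{ngdiff,agem,mgda,gong,pcgrad} also have the form~\eqref{eq:update} when applied with plain gradient steps.

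\subsection{Unlearning as Multi-level Optimization}
The hierarchical problem is to find a point of $\Theta_k$, where
\begin{align}\label{eq:problem}
\Theta_0=\R^d,\qquad \Theta_j=\arg\min_{\bft\in\Theta_{j-1}}f_j(\bft),\quad j=1,\dots,k .
\end{align}
For $k=2$ this is the formulation of~\cite{blur}.

\begin{example}\label{ex}
Let $f_j(\bft)=\varphi_j(A_j\bft)$, where each $\varphi_j$ is smooth and strongly convex and $\bigcap_j\ker A_j=\{0\}$. Let $V_j$ be the span of the rows of $A_1,\dots,A_j$, and let $E_j$ be the orthogonal complement of $V_{j-1}$ in $V_j$. Then $f_j$ depends only on the components of $\bft$ in $E_1,\dots,E_j$. It is strongly convex along $E_j$, because $A_j$ is injective there. Thus level $j$ decides the component in $E_j$. The RMU forget and retain losses~\cite{wmdp} for one trainable linear layer, followed by the squared distance to the pre-trained weights, form such a hierarchy with $k=3$.
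\end{example}

\section{Gradient Weighting: Methods and Analysis}
We first describe two methods that serve as benchmarks, and then state the results. Both methods use the step size $\eta=1/L$, where $L$ is a smoothness constant, and a repetition count $m$.

\medskip
\noindent\textbf{Nested schedule.} The routine $\cB_0$ does nothing. The routine $\cB_j$ runs $\cB_{j-1}$ and then repeats the following $m$ times: take one gradient step on $f_j$ and run $\cB_{j-1}$. Thus $\cB_k$ is a weighting method with preset weights and $(m+1)^k-1$ steps.

\medskip
\noindent\textbf{Multiplier method.} Keep vectors $v_1,\dots,v_k$, initially zero. The routine $\cA_0$ does nothing, and $\cA_j$ performs
\begin{align}\label{eq:mult}
\hat\bft\leftarrow\bft-\eta\nabla f_j(\bft)-v_j,\qquad
\bft\leftarrow\cA_{j-1}^{\,m}(\hat\bft),\qquad
v_j\leftarrow v_j+\hat\bft-\bft .
\end{align}
Here $\cA_{j-1}^{\,m}$ denotes $m$ consecutive calls, and the vectors $v_i$ persist between calls. The method calls $\cA_k$ repeatedly. Since $v_1$ stays zero, there are $k-1$ multipliers.

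\subsection{Convergence Analysis}
We work with the following class, which contains Example~\ref{ex} after rescaling.

\begin{assumption}[\textbf{Regular Hierarchy}]\label{asm}
There are a constant $L\ge2$, an orthogonal decomposition $\R^d=E_1\oplus\dots\oplus E_k$ with components $\bft=(x_1,\dots,x_k)$, and a point $\bft^\star$ such that, for every $j$:
\begin{enumerate}[(a)]
\item $f_j$ is convex, has an $L$-Lipschitz gradient, and depends only on $x_1,\dots,x_j$.
\item The function $x_j\mapsto f_j(x_1^\star,\dots,x_{j-1}^\star,x_j)$ is $1$-strongly convex with minimizer $x_j^\star$.
\item $\|\nabla f_j(\bft^\star)\|\le1$ and $\|\bft(0)-\bft^\star\|\le1$.
\end{enumerate}
\end{assumption}

Then $\bft^\star$ is the unique solution of~\eqref{eq:problem}. Neither benchmark needs to know the decomposition.

\begin{theorem}\label{thm:lower}
For every $k\ge1$ there are constants $L_k$ and $C_k$ with the following property. For every $T\ge2$ there are $C^\infty$ losses on $\R^d$, $d=2k(4T)^k$, and an initial point, satisfying Assumption~\ref{asm} with $L=L_k$, such that for all $w(0),\dots,w(T-1)\in\R^k$ the iterates~\eqref{eq:update} satisfy
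\[
\min_{0\le t\le T}\|\bft(t)-\bft^\star\|\ \ge\ \exp\big(-C_k\,T^{1/k}\log T\big).
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asm} there are $C,c>0$, depending only on $k$ and $L$, such that:
\begin{enumerate}[(a)]
\item For every $T$, the nested schedule with a suitable $m=m(T,k,L)$ takes at most $T$ steps and returns a point within distance $C\exp(-cT^{1/k})$ of $\bft^\star$.
\item The multiplier method with $m=\lceil4L\log(640kL^3)\rceil$ is within distance $Ce^{-ct}$ of $\bft^\star$ after $t$ gradient evaluations, for every $t$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{ap:lower} and~\ref{ap:upper}. The idea of the lower bound is as follows. Smoothed maxima let us build convex losses for which a nearly solved level is frozen unless all earlier levels are nearly solved as well. Each level has two parts, a \emph{probe} and a \emph{gauge}. A step on a later loss displaces the probe, and returning it to $N$ digits of accuracy requires either many steps or very large weights. Large weights inflate the gauge, which can shrink by only $O(\log T)$ digits per step. In both cases, one unit of work at level $j+1$ costs on average $\Omega(N/\log T)$ units at level $j$. These costs multiply along the hierarchy.

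\begin{remark}
The two theorems place the worst-case complexity of weighting between $\Omega\big((\log\frac1\epsilon/\log\log\frac1\epsilon)^k\big)$ and $O(\log^k\frac1\epsilon)$ for every fixed $L\ge L_k$. The lower bound also applies to the stationarity conditions of~\cite{blur}. Indeed, suppose that $\|\nabla f_j+\sum_{i<j}\zeta_{ji}\nabla f_i\|\le\epsilon$ at $\bft$ for every $j$, with any multipliers $\zeta_{ji}$. Projecting on $E_j$ and using Assumption~\ref{asm} gives $\|x_j-x_j^\star\|\le\epsilon+L\sum_{i<j}\|x_i-x_i^\star\|$. Hence $\|\bft-\bft^\star\|=O(\epsilon)$.
\end{remark}

The direction of \blr\ is designed so that $\frac{d}{dt}f=-\gamma\|\nabla f\|^2$ in continuous time. Under Assumption~\ref{asm}, this makes $f-\min f$ decay geometrically. Our last result shows what it costs to keep this property in discrete time.

\begin{theorem}\label{thm:priority}
For every $T\ge2$ there are quadratic losses $f=f_1$ and $r=f_2$ in dimension $3(4T)^2$, with $\min f=0$, and an initial point, satisfying Assumption~\ref{asm} with $k=L=2$, such that the following holds for all $b,c>0$. If iterates of the form~\eqref{eq:update} satisfy $f(\bft(t))\le e^{b-ct}$ for all $t\le T$, then
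\[
\min_{0\le t\le T}\|\bft(t)-\bft^\star\|\ge T^{-C},
\]
where $C$ depends only on $b$ and $c$.
\end{theorem}

The proof is in Appendix~\ref{ap:priority}. By Theorem~\ref{thm:upper}(b), the multiplier method has geometrically decaying forget loss and geometrically decaying error on the same problems.

\section{Conclusion}
On regular convex hierarchies, each level of priority costs a weighting method one more factor of $\log\frac1\epsilon$ in the worst case, up to doubly logarithmic terms. No rule for choosing the weights avoids this cost, while stored multipliers do. Three questions remain open here: whether the factor $\log T$ in Theorem~\ref{thm:lower} can be removed for all $k$, whether that theorem holds with quadratic losses, and whether it extends to updates with momentum or adaptive preconditioning.

\begin{thebibliography}{99}\small
\bibitem{andrews} R. Andrews, J. Carpentier, and A. Sathya. Infeasible optimization problems and the hierarchical augmented Lagrangian method in imitation learning. arXiv:2606.00730, 2026.
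\bibitem{near} A. S. Berahas, R. Bollapragada, N. S. Keskar, and E. Wei. Balancing communication and computation in distributed optimization. arXiv:1709.02999, 2017.
\bibitem{ngdiff} Z. Bu et al. Unlearning as multi-task optimization: A normalized gradient difference approach with an adaptive learning rate. arXiv preprint, 2024.
\bibitem{cao} J. Cao, R. Jiang, E. Yazdandoost Hamedani, and A. Mokhtari. On the complexity of finding stationary points in nonconvex simple bilevel optimization. arXiv:2507.23155, 2025.
\bibitem{agem} A. Chaudhry, M. Ranzato, M. Rohrbach, and M. Elhoseiny. Efficient lifelong learning with A-GEM. \emph{ICLR}, 2019.
\bibitem{cortild} D. Cortild, M. Staudigl, J. Peypouquet, and C. Cartis. Stochastic nonconvex bilevel optimization: Improved rates without rare-visit assumption. arXiv:2609.06580, 2026.
\bibitem{mgda} J.-A. D\'esid\'eri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. \emph{Comptes Rendus Math\'ematique}, 350:313--318, 2012.
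\bibitem{gong} C. Gong, X. Liu, and Q. Liu. Automatic and harmless regularization with constrained and lexicographic optimization: A dynamic barrier approach. \emph{NeurIPS}, 2021.
\bibitem{bsls} J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan. Big-step-little-step: Efficient gradient methods for objectives with multiple scales. arXiv:2111.03137, 2021.
\bibitem{kurin} V. Kurin, A. De Palma, I. Kostrikov, S. Whiteson, and M. P. Kumar. In defense of the unitary scalarization for deep multi-task learning. \emph{NeurIPS}, 2022.
\bibitem{wmdp} N. Li et al. The WMDP benchmark: Measuring and reducing malicious use with unlearning. \emph{ICML}, 2024.
\bibitem{nids} Z. Li, W. Shi, and M. Yan. A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates. arXiv:1704.07807, 2017.
\bibitem{proxskip} K. Mishchenko, G. Malinovsky, S. Stich, and P. Richt\'arik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! \emph{ICML}, 2022.
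\bibitem{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{ransford} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{blur} H. Reisizadeh, J. Jia, Z. Bu, B. Vinzamuri, A. Ramakrishna, K.-W. Chang, V. Cevher, S. Liu, and M. Hong. BLUR: A bi-level optimization approach for LLM unlearning. arXiv:2506.08164, 2025.
\bibitem{rivlin} T. J. Rivlin. \emph{Chebyshev Polynomials}. Second edition, Wiley, 1990.
\bibitem{canon} A. Sundararajan, B. Van Scoy, and L. Lessard. A canonical form for first-order distributed optimization algorithms. arXiv:1809.08709, 2018.
\bibitem{varam} D. Varam and M. I. Alhajri. Not all objectives are born equal: Priority-constrained descent for hierarchical multi-objective optimization. arXiv:2606.29521, 2026.
\bibitem{xin} D. Xin, B. Ghorbani, J. Gilmer, A. Garg, and O. Firat. Do current multi-task optimization methods in deep learning even help? \emph{NeurIPS}, 2022.
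\bibitem{pcgrad} T. Yu, S. Kumar, A. Gupta, S. Levine, K. Hausman, and C. Finn. Gradient surgery for multi-task learning. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix

\section{The Preliminaries}\label{ap:prelim}
Fix $k$ and $T$, put $n=4T$, and let
\[
\Gamma=\Big\{\tfrac32+\tfrac12\cos\tfrac{(2i-1)\pi}{2n}:\ 1\le i\le n\Big\}\subset[1,2].
\]
Let $\cH$ be the space of real functions of $a=(a_1,\dots,a_k)\in\Gamma^k$, with inner product $\langle u,v\rangle=n^{-k}\sum_a u(a)v(a)$. It is isometric to Euclidean space of dimension $n^k$, and the constant function $\one$ has norm one. Polynomials in $a$ define elements of $\cH$ by restriction. For $\omega\in\R^k$ write $|\omega|=\sum_i|\omega_i|$. Set
\[
q_i(v)=\tfrac12\langle v,a_iv\rangle,\qquad\text{so that}\qquad \nabla q_i(v)=a_iv,\qquad \tfrac12\|v\|^2\le q_i(v)\le\|v\|^2 .
\]
Let $\mathsf T_l$ be the Chebyshev polynomials. In one variable, the functions $1$ and $\sqrt2\,\mathsf T_l(2a-3)$, $1\le l<n$, are orthonormal both for the uniform measure on $\Gamma$ and for the arcsine law on $[1,2]$~\cite{rivlin}.

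\begin{lemma}\label{lm:step}
Let $\Lambda=4\log(10kn^2)$. For every polynomial $P$ of degree less than $T$ and every $\omega\in\R^k$,
\[
\|(1-\omega\cdot a)P\|\ge(1+|\omega|)\,e^{-\Lambda\min(1,|\omega|)}\,\|P\| .
\]
\end{lemma}

\begin{proof}
Put $s=|\omega|$. If $s\le1/4$, then on all of $[1,2]^k$ we have
\begin{align}\label{eq:small}
|1-\omega\cdot a|\ge1-2s\ge(1+s)e^{-4s},
\end{align}
which suffices.

For $s>1/4$, first consider one variable. Expanding $P$ in the orthonormal basis gives $P(a)^2\le2T\|P\|^2$ on $\Gamma$. Since $n=4T$, a single node carries at most half of $\|P\|^2$. Consecutive nodes differ by $\sin\frac{i\pi}{n}\sin\frac{\pi}{2n}\ge2/n^2$. So for any real $\xi$, all nodes but at most one are at distance at least $n^{-2}$ from $\xi$. Hence $\|(a-\xi)P\|\ge\|P\|/(2n^2)$.

In $k$ variables, choose $i$ with $|\omega_i|\ge s/k$ and apply this bound on every grid line parallel to the $i$th axis. We get
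\[
\|(1-\omega\cdot a)P\|\ge\frac{s}{2kn^2}\|P\|\ge\frac{1+s}{10kn^2}\|P\|=(1+s)e^{-\Lambda/4}\|P\| .\qedhere
\]
\end{proof}

Let $B=10\cdot4^k$ and $R=6B$. For a polynomial $Q=\sum_\alpha Q_\alpha a^\alpha$, define the submultiplicative norm $[Q]=\sum_\alpha|Q_\alpha|R^{|\alpha|}$.

\begin{lemma}\label{lm:coef}
If $Q$ has degree at most $T$ and $m\ge2$ is an integer, then
\[
|Q_\alpha|\le B^m\|Q\|+e^{-m}[Q]\qquad\text{whenever }|\alpha|\le2 .
\]
\end{lemma}

\begin{proof}
Let $P$ be the part of $Q$ of degree at most $m$. On $[1,2]^k$ we have $|Q-P|\le(2/R)^m[Q]$, so $\|P\|\le\|Q\|+(3B)^{-m}[Q]$.

Write $P$ as a combination of products $\prod_i\mathsf T_{l_i}(2a_i-3)$ with $\sum_il_i\le\min(m,T)$. There are at most $2^{km}$ of them, and orthogonality bounds each coefficient by $2^k\|P\|$. The roots of $\mathsf T_l(2a-3)$ are positive, so the absolute values of its monomial coefficients sum to $|\mathsf T_l(-5)|\le10^l$. Thus $|Q_\alpha|=|P_\alpha|\le2^{km+k}10^m\|P\|\le B^m\|P\|$, and the claim follows.
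\end{proof}

We also need a smooth maximum that ignores small arguments exactly. Let $\xi_1,\xi_2,\dots$ be independent random variables of mean one, with a common $C^\infty$ density supported in $[\frac23,\frac43]$. For a nonzero vector $p\ge0$ of any length, define
\[
M(p)=\mathbb E\max_i\xi_ip_i .
\]

\begin{lemma}\label{lm:max}
\begin{enumerate}[(a)]
\item We have $0\le\partial_iM\le2$. If $p_i\le\frac12\max_lp_l$, then $\partial_iM(p)=0$. If $p_l\le\frac12p_i$ for all $l\ne i$, then $M(p)=p_i$ and $\partial_iM(p)=1$.
\item Let $p_1,\dots,p_m$ be nonnegative convex quadratic functions with Hessians at most $2I$, one of which is positive everywhere. Then $M(p_1,\dots,p_m)$ is convex and $C^\infty$, and its Hessian is bounded by a constant depending only on $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Near any given $p$, the function $M$ depends only on the coordinates that are positive at $p$. It is $C^\infty$ in those coordinates, by the change of variables $s_i=\xi_ip_i$. Ties for the maximum have probability zero, so $\partial_iM$ is the expectation of $\xi_i$ times the indicator that $i$ attains the maximum. Part (a) follows, since $\xi_i/\xi_l<2$ almost surely.

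The function $M$ is convex and nondecreasing, so the composition in (b) is convex. By homogeneity and compactness, $\|\nabla^2M(p)\|\le C_m/\max_lp_l$. Nonnegativity and the Hessian bound give $\|\nabla p_i\|^2\le4p_i$. Hence both sums in the Hessian
\[
\sum_i\partial_iM\,\nabla^2p_i+\sum_{i,l}\partial_{il}M\,\nabla p_i\nabla p_l^\top
\]
are bounded in terms of $m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}
\noindent\textbf{The instance.} With $\Lambda$, $B$ and $R$ as in Appendix~\ref{ap:prelim}, set
\begin{gather*}
D=16k^2,\qquad K=(RD+2)\log B+5D+6,\qquad N=\lceil8k\Lambda T^{1/k}\rceil,\\
\rho_j=e^{-jKN}\quad(1\le j\le k+1),\qquad \tau_j=e^{-3DN}\rho_j\quad(1\le j\le k).
\end{gather*}
The constant $K$ depends only on $k$, and $15\rho_{j+1}\le\tau_j\le\rho_j/2$.

Let $E_j=\cH\oplus\cH$ and write $x_j=(u_j,y_j)$. We call $u_j$ the gauge and $y_j$ the probe of level $j$. Let $G_j$ be the list of the $2(j-1)$ functions $q_l(u_l)$ and $q_l(y_l)$ with $l<j$. For $j\le i$, put $\tau_{ij}=\tau_j$ if $i>j$ and $\tau_{jj}=0$, and define
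\begin{gather*}
U_{ij}=M\big(G_j,\ 50\rho_j^2+q_i(u_j)\big),\qquad
Y_{ij}=M\big(G_j,\ \rho_j^2+q_i(y_j-\tau_{ij}\one)\big),\\
f_i=\sum_{j\le i}(U_{ij}+Y_{ij}).
\end{gather*}
The initial point is $u_j(0)=k^{-1/2}\one$ and $y_j(0)=0$ for all $j$.

We check Assumption~\ref{asm} with $\bft^\star=0$. Part (a) follows from Lemma~\ref{lm:max}(b), with $L$ depending only on $k$. If $x_1=\dots=x_{i-1}=0$, then Lemma~\ref{lm:max}(a) shows that $f_i$ equals $q_i(u_i)+q_i(y_i)$ plus a constant. This gives part (b). Finally, $\|\bft(0)\|=1$ and $\|\nabla f_i(0)\|\le2\sum_j\tau_j\le1$.

\medskip
\noindent\textbf{The dynamics of one level.} Fix any weights. For $1\le j\le k+1$ define
\begin{gather*}
d_j(t)=\max_{l<j}\max\big(\|u_l(t)\|,\|y_l(t)\|\big),\qquad
O_j=\{0\le t\le T:\ d_j(t)<15\rho_j\},\\
s_j(t)=\sum_{i\ge j}|w_i(t)|,\qquad
W_j=\sum_{t\in O_j,\ t<T}\min(1,s_j(t)),
\end{gather*}
where $d_1=0$. The number $W_j$ measures the work done on level $j$ while all earlier levels are nearly solved. Clearly $W_1\le T$.

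\begin{lemma}\label{lm:dyn}
Fix $j\le k$. For each $t<T$ there are $\omega(t),\nu(t)\in\R^k$, with $|\omega(t)|,|\nu(t)|\le4k\,s_j(t)$, such that
\begin{align}
u_j(t+1)&=(1-\omega(t)\cdot a)\,u_j(t),\label{eq:u}\\
y_j(t+1)&=(1-\nu(t)\cdot a)\,y_j(t)+\tau_j\sum_{i>j}\nu_i(t)\,a_i .\label{eq:y}
\end{align}
Moreover, the following hold at each time:
\begin{enumerate}[(a)]
\item If $\|u_j\|\le\rho_j$ and $d_j\ge15\rho_j$, then $\omega=0$.
\item If $\|y_j\|\le\rho_j$ and $d_j\ge5\rho_j$, then $\nu=0$.
\item If $d_j\le5\rho_j$, then $|\nu|\le D|\omega|$.
\item If $d_j\le\rho_j/2$, then $\nu_i=w_i$ for all $i>j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only the losses $f_i$ with $i\ge j$ depend on $u_j$. In such a loss, $u_j$ occurs in the last argument of $U_{ij}$. It also occurs through the argument $q_j(u_j)$ of $U_{il}$ and $Y_{il}$ for $j<l\le i$. Hence
\[
\nabla_{u_j}f_i=(\chi_ia_i+\psi_ia_j)\,u_j ,
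\]
where the scalar $\chi_i\in[0,2]$ is the derivative of $M$ in the last argument of $U_{ij}$, $\psi_i\in[0,4(k-1)]$, and $\psi_j=0$. This gives~\eqref{eq:u} with
\begin{align}\label{eq:omega}
\omega_i=0\ \ (i<j),\qquad \omega_j=\chi_jw_j+\sum_{i>j}\psi_iw_i,\qquad \omega_i=\chi_iw_i\ \ (i>j).
\end{align}
In the same way, $\nabla_{y_j}f_i=\chi_i'a_i(y_j-\tau_{ij}\one)+\psi_i'a_jy_j$, with the same bounds on $\chi'$ and $\psi'$. This gives~\eqref{eq:y}, with $\nu$ defined by~\eqref{eq:omega} from $\chi'$ and $\psi'$. The bounds on $|\omega|$ and $|\nu|$ follow.

Every maximum that involves $u_j$ or $y_j$ contains the list $G_j$, whose largest entry lies in $[d_j^2/2,d_j^2]$ when $j>1$. We now apply Lemma~\ref{lm:max}(a).

In case (a), the arguments containing $u_j$ are at most $51\rho_j^2\le d_j^2/4$, so $\chi=\psi=0$. In case (b), the arguments containing $y_j$ are at most $5\rho_j^2\le d_j^2/4$, so $\chi'=\psi'=0$. In case (c), the entries of $G_j$ are at most $25\rho_j^2$, so every $\chi_i=1$. Solving~\eqref{eq:omega} for $w$ then gives $s_j\le4k|\omega|$, and hence $|\nu|\le D|\omega|$. In case (d), the entries of $G_j$ are at most $\rho_j^2/4$, so every $\chi_i'=1$.
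\end{proof}

Keep $j$ fixed. For $t<T$, let
\[
c_t=\log(1+|\omega(t)|),\qquad g_t=\Lambda\min(1,|\omega(t)|)\qquad\text{if }t\in O_j,
\]
and let $c_t=g_t=0$ otherwise. Call the elements of $O_{j+1}$ \emph{visits}. A \emph{window} is an interval $[s,s')$ between consecutive visits. It is \emph{cheap} if $\sum_{s\le t<s'}c_t<N$, and \emph{expensive} otherwise. The next lemma uses the probe to show that a cheap window cannot begin with a noticeable step on a later loss.

\begin{lemma}\label{lm:cheap}
If $[s,s')$ is cheap, then $|w_i(s)|\le3e^{-N}$ for all $i>j$.
\end{lemma}

\begin{proof}
Suppose that $\|y_j(t)\|\le\rho_j$. By Lemma~\ref{lm:dyn}(b) and (c), either $\nu(t)=0$, or $t\in O_j$ and $|\nu(t)|\le D|\omega(t)|$. In both cases Bernoulli's inequality gives
\begin{align}\label{eq:bern}
1+\lambda|\nu(t)|\le e^{\lambda Dc_t}\qquad\text{for all }\lambda\ge1 .
\end{align}
By~\eqref{eq:y},
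\[
\|y_j(t+1)\|+\tau_j\le(1+2|\nu(t)|)\big(\|y_j(t)\|+\tau_j\big).
\]
Since $\|y_j(s)\|\le15\rho_{j+1}\le\tau_j$, induction gives $\|y_j(t)\|\le2\tau_je^{2DN}\le\rho_j$ for $s\le t\le s'$. So~\eqref{eq:bern} holds throughout the window.

Define polynomials by $Q_s=0$ and
\[
Q_{t+1}=(1-\nu(t)\cdot a)\,Q_t+\sum_{i>j}\nu_i(t)\,a_i ,
\]
and let $Q=Q_{s'}$. Its degree is at most $T$, and
\[
y_j(s')=y_j(s)\prod_{s\le t<s'}(1-\nu(t)\cdot a)+\tau_jQ .
\]
The product is at most $e^{2DN}$ in absolute value on $\Gamma^k$. Both $s$ and $s'$ are visits, so
\[
\|Q\|\le30\rho_{j+1}e^{2DN}/\tau_j=30\,e^{(5D-K)N}.
\]
We also have $1+[Q_{t+1}]\le(1+R|\nu(t)|)(1+[Q_t])$, so $[Q]\le e^{RDN}$ by~\eqref{eq:bern}. Apply Lemma~\ref{lm:coef} with $m=(RD+2)N$. Every coefficient of $Q$ of degree at most two is bounded in absolute value by $30e^{-6N}+e^{-2N}\le2e^{-2N}$.

Now fix $i>j$ and set all variables except $a_i$ to zero. The recursion for $Q_t$ gives
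\[
1-Q=\prod_{s\le t<s'}(1-\nu_i(t)a_i)=1-e_1a_i+e_2a_i^2-\cdots,
\]
where $e_1$ and $e_2$ are the first two elementary symmetric functions of the real numbers $\nu_i(t)$. Therefore
\[
\nu_i(s)^2\le\sum_{s\le t<s'}\nu_i(t)^2=e_1^2-2e_2\le8e^{-2N}.
\]
Finally, $d_j(s)\le d_{j+1}(s)\le\rho_j/2$, so $w_i(s)=\nu_i(s)$ by Lemma~\ref{lm:dyn}(d).
\end{proof}

The gauge limits the number of expensive windows.

\begin{lemma}\label{lm:count}
Suppose that there is at least one visit, and let $X$ be the number of expensive windows. Then $(X+1)N\le4k\Lambda W_j$.
\end{lemma}

\begin{proof}
By~\eqref{eq:u}, $u_j(t)$ is a polynomial of degree at most $t$. So Lemma~\ref{lm:step} applies at every step, and in particular $u_j(t)\ne0$. Write $z^+=\max(z,0)$ and define
\[
\pi_t=\Big(\log\frac{\rho_je^{-\Lambda}}{\|u_j(t)\|}\Big)^+ .
\]
Then $\pi_0=0$. At every visit, $\pi_t\ge KN-\Lambda-\log15\ge N$. We claim that
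\begin{align}\label{eq:pot}
\pi_{t+1}\le(\pi_t-c_t)^++g_t\qquad\text{for all }t<T .
\end{align}
For $t\in O_j$ this follows from Lemma~\ref{lm:step}. If $t\notin O_j$ and $\|u_j(t)\|\le\rho_j$, then $u_j$ does not move, by Lemma~\ref{lm:dyn}(a). If $t\notin O_j$ and $\|u_j(t)\|>\rho_j$, then Lemma~\ref{lm:step} gives $\|u_j(t+1)\|\ge\rho_je^{-\Lambda}$, so $\pi_{t+1}=0$. This proves~\eqref{eq:pot}.

Iterating~\eqref{eq:pot} over any interval $[s,s')$ gives
\[
\pi_{s'}\le\Big(\pi_s-\sum_{s\le t<s'}c_t\Big)^++\sum_{s\le t<s'}g_t .
\]
The first term on the right is at most $\pi_s$, and it is at most $\pi_s-N$ for an expensive window. Sum over the interval before the first visit and over all windows. At the last visit $t_*$ we obtain
\[
N\le\pi_{t_*}\le\sum_{t<T}g_t-XN .
\]
Since $|\omega(t)|\le4k\,s_j(t)$, we have $\sum_tg_t\le4k\Lambda W_j$.
\end{proof}

\noindent\textbf{Completing the proof.} Suppose that $\|\bft(t)\|\le\rho_{k+1}$ for some $t\le T$. Then $t\in O_{j+1}$ for every $j\le k$, so Lemma~\ref{lm:count} applies at every level.

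Consider the sum that defines $W_{j+1}$. The last visit and the visits that begin expensive windows contribute at most $X+1$. By Lemma~\ref{lm:cheap}, all other visits together contribute at most $3kTe^{-N}\le1$. Hence
\[
\max(2,W_{j+1})\le2(X+1)\le\frac{8k\Lambda}{N}\,W_j\le T^{-1/k}\,W_j,\qquad j=1,\dots,k .
\]
Chaining these inequalities gives $2\le W_1/T\le1$, a contradiction. Thus $\|\bft(t)\|>e^{-(k+1)KN}$ for all $t\le T$. Since $N=O(T^{1/k}\log T)$ with a constant depending only on $k$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{ap:upper}
Let $V_j=E_1\oplus\dots\oplus E_j$, let $x_{<j}$ be the component of $\bft$ in $V_{j-1}$, and put $\kappa=1-1/L$. The vector $b_j=\eta\nabla f_j(\bft^\star)$ lies in $V_{j-1}$ and has norm at most one. Write
\[
S=\|x_{<j}-x_{<j}^\star\|,\qquad z=\|x_j-x_j^\star\| .
\]
Consider a step $\hat\bft=\bft-\eta\nabla f_j(\bft)-v$ with $v\in V_{j-1}$. It changes only the component in $V_j$, and it satisfies
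\begin{align}\label{eq:one}
\hat z\le\kappa z+S,\qquad \hat x_{<j}=x_{<j}-(v+b_j)-\Delta\quad\text{with}\quad\|\Delta\|\le S+z .
\end{align}
For the first bound, a gradient step on the function in Assumption~\ref{asm}(b) contracts distances by $\kappa$, and replacing $x_{<j}^\star$ by $x_{<j}$ changes that step by at most $\eta LS=S$. The second statement follows from the Lipschitz continuity of $\nabla f_j$.

\medskip
\noindent\textbf{Part (a).} Define $A_0=0$ and $A_j=1+5(L+1)A_{j-1}$, and assume that $5LA_k\kappa^m\le1$. We show by induction that $\cB_j$ turns an error of norm $e$ in $V_j$ into an error of norm at most $A_j\kappa^m(e+1)$. This is trivial for $j=0$.

Let $\delta=A_{j-1}\kappa^m$ and $H=e+1$. We claim that $z\le H$ and $S\le5\delta H$ after each call of $\cB_{j-1}$. This holds after the first call. If it holds after some call, then~\eqref{eq:one} with $v=0$ gives
\[
\hat z\le(\kappa+5\delta)H\le H,\qquad \hat S\le2S+z+1\le4H .
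\]
The next call leaves $x_j$ unchanged and returns $S\le\delta(4H+1)\le5\delta H$, which proves the claim. After $m$ rounds, \eqref{eq:one} gives $z\le\kappa^me+5L\delta H$. Hence $S+z\le A_j\kappa^mH$, which completes the induction.

For large $T$, take $m=\lfloor T^{1/k}\rfloor-1$. The final error is then at most $2A_k\kappa^m$. For the finitely many remaining $T$, take $m=0$ and enlarge $C$.

\medskip
\noindent\textbf{Part (b).} By induction, $\cA_j$ changes only the component of $\bft$ in $V_j$ and the multipliers $v_1,\dots,v_j$, and it keeps $v_j\in V_{j-1}$. Set
\[
\cE_j=\sum_{i\le j}\big(\|x_i-x_i^\star\|+\|v_i+b_i\|\big),\qquad \delta=\frac1{80kL^2}.
\]
We show by induction that $m$ calls of $\cA_j$ multiply $\cE_j$ by at most $\delta$. This is trivial for $j=0$.

Consider one call of $\cA_j$. Write $\cE=\cE_{j-1}\ge S$ and $h=\|v_j+b_j\|$, and mark values after the call with a prime. By~\eqref{eq:one}, the first step in~\eqref{eq:mult} raises $\cE$ to at most $\cE+k(h+\cE+z)\le2k\cE_j$. Equations~\eqref{eq:mult} and~\eqref{eq:one} also give $v_j'+b_j=x_{<j}-\Delta-x_{<j}'$. Hence
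\[
\cE'\le2k\delta\,\cE_j,\qquad z'\le\kappa z+\cE,\qquad h'\le2\cE+z+\cE' .
\]
Let $\Phi=4\cE+z+h/(2L)$, so that $\cE_j/(2L)\le\Phi\le4\cE_j$. Then
\[
\Phi'\le\Big(1-\frac1{2L}\Big)z+2\cE+5\cE'
\le\Big(1-\frac1{2L}\Big)\Phi+20kL\delta\,\Phi=\Big(1-\frac1{4L}\Big)\Phi .
\]
So $m$ calls multiply $\cE_j$ by at most $8Le^{-m/(4L)}\le\delta$, which completes the induction.

In particular, $\cE_k$ decays geometrically over the calls of $\cA_k$, starting from a value of at most $2k$. Each call uses at most $(m+1)^{k-1}$ gradients. Within a call of $\cA_j$ we have $\hat z\le\cE_j$, and every inner call starts with $\cE_{j-1}\le16kL\,\cE_j$. By induction on $j$, the error of every intermediate iterate is at most a constant multiple of the value of $\cE_k$ at the start of the current call. This proves (b). \qed

\section{Proof of Theorem~\ref{thm:priority}}\label{ap:priority}
Use the space $\cH$ with $k=2$. Let $x_1=(u,y)\in\cH\oplus\cH$ and $x_2=z\in\cH$, and define
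\[
f=q_1(u)+q_1(y),\qquad r=q_2(u)+q_2(y-\tfrac12\one)+q_2(z).
\]
Start from $u(0)=z(0)=\one/\sqrt2$ and $y(0)=0$. Assumption~\ref{asm} holds with $\bft^\star=0$ and $L=2$. The update~\eqref{eq:update} multiplies $u$ by $1-w(t)\cdot a$, multiplies $z$ by $1-w_2(t)a_2$, and gives
\begin{align}\label{eq:y2}
y(t+1)=(1-w(t)\cdot a)\,y(t)+\tfrac12w_2(t)\,a_2 .
\end{align}

Let $\sigma$ be the arcsine law on $[1,2]$. It is the equilibrium measure of an interval of capacity $\frac14$, so $\int\log|a-\xi|\,d\sigma(a)\ge\log\frac14$ for every real $\xi$~\cite{ransford}. For $\omega\in\R^2$ this implies
\begin{align}\label{eq:mahler}
\iint\log|1-\omega\cdot a|\,d\sigma\,d\sigma\ \ge\ \log(1+|\omega|)-15\min(1,|\omega|).
\end{align}
Indeed, for $|\omega|\le\frac14$ use~\eqref{eq:small}. Otherwise, integrate first in the variable with the larger coefficient, which gives the lower bound $\log(|\omega|/8)\ge\log(1+|\omega|)-\log40$.

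For a polynomial $P$ of degree at most $T$ we have $\|P\|^2=\iint P^2\,d\sigma\,d\sigma$. Jensen's inequality gives $\log\|P\|\ge\iint\log|P|\,d\sigma\,d\sigma$. Applying this and~\eqref{eq:mahler} to $u(t)$ and $z(t)$, we get for $t\le T$
\begin{align}
\log\big(\sqrt2\,\|u(t)\|\big)&\ge\sum_{s<t}\log(1+|w(s)|)-15t,\label{eq:ulow}\\
\log\big(\sqrt2\,\|z(t)\|\big)&\ge-15\sum_{s<t}\min(1,|w_2(s)|).\label{eq:zlow}
\end{align}

Below, implied constants depend only on $b$ and $c$. The hypothesis on $f$ gives $\|u(t)\|,\|y(t)\|=O(e^{-ct/2})$. By~\eqref{eq:ulow} and~\eqref{eq:y2},
\[
\sum_{s<t}\log(1+|w(s)|)=O(t),\qquad |w_2(t)|=O\big((1+|w(t)|)\,e^{-ct/2}\big).
\]
Call a time $t<T$ \emph{heavy} if $\log(1+|w(t)|)\ge ct/4$. By the first estimate, each interval $[2^i,2^{i+1})$ contains $O(1)$ heavy times, so there are $O(\log T)$ in total. By the second, all other times satisfy $|w_2(t)|=O(e^{-ct/4})$. Therefore $\sum_{t<T}\min(1,|w_2(t)|)=O(\log T)$, and~\eqref{eq:zlow} gives $\|z(t)\|\ge T^{-C}$ for all $t\le T$. \qed

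\end{document}
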